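# Revising a Large Bequest Goal Is Usually Almost Free in Markets with Independent Price Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the strategy that maximizes the probability of leaving a bequest of at least $b$ depends on $b$. Bayraktar and Young (2016) showed that, below the goal, it does not depend on $b$ when the market is Black–Scholes and the hazard rate is constant. We prove an approximate version for Itô markets that may be incomplete, non-Markovian, and partially observed, with age-dependent or stochastic mortality. We assume that trading is unconstrained, that a fixed fraction of every portfolio's variance comes from noise independent of the coefficients and of death, that a fixed reserve can fund consumption, and that interest earned before death obeys an exponential tail bound.

Under these assumptions, fix $\zeta>0$. For all but a vanishing fraction of large goals, on a logarithmic scale, the investor can invest optimally until her wealth is $b^{1-\zeta}$, multiply her goal by $\exp(o(\sqrt{\log b}))$, and lose at most a fraction $\zeta$ of the best probability for the new goal. The order $\sqrt{\log b}$ is the best possible uniformly over markets.

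The proof compares the general problem with a Gaussian shift. Without interest or consumption, this comparison gives inequalities for the value function that are sharp when all the noise is independent. In one-factor models without consumption, in which the probability has logarithmic decay rate $q\in(0,1)$, optimal strategies converge along subsequences to power-utility strategies.

## 1. Introduction

We ask what an investor loses if she invests for one bequest goal and later adopts another. In the model of Bayraktar and Young (2016), she loses nothing, provided she changes her mind before reaching either goal. Wealth is the only state variable in that model, and it must pass through each lower level on its way to a higher one. This explanation fails when mortality depends on age or the market has a stochastic state. The goal can then affect the age and the state in which she prefers to arrive at a given wealth.

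We show that the conclusion largely survives, under assumptions (A1)–(A3) below on price noise, consumption, and interest. Suppose she multiplies her goal by a factor between $e^{-s}$ and $e^{s}$ when her wealth first equals $be^{-\ell}$. Averaged over a long range of $\log b$, her relative loss is at most of order $s^2/\ell$, up to an exponentially small error (Theorem 4.2). The bound does not involve the Sharpe ratio or the dynamics of the market's state. If $\log\phi(b)/\log b$ converges, where $\phi(b)$ is the maximum probability, then for fixed $s$ no averaging is needed for the loss to vanish (Theorem 4.5).

The study of controlling wealth to reach a goal goes back to Dubins and Savage (1965), and was carried into continuous time by Pestien and Sudderth (1985), Kulldorff (1993), and Browne (1997, 1999). For stochastic factor models, Liang et al. (2026) characterize the value function as a viscosity solution, with analytical solutions when the factor is absent or deterministic. Campbell et al. (2026) give a viscosity characterization for two competing goals. Pham (2003) relates long-run growth targets to power utility at the level of exponential rates. Our estimates concern ratios of probabilities, and the general ones use no Hamilton–Jacobi–Bellman equation.

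We borrow several ideas. The main construction is a coupling by change of measure, as in Arnaudon et al. (2006), written in the coordinate suggested by Kulldorff's solution. One resulting inequality is an analog of the estimate of Li and Yau (1986). Passing from a logarithmic rate to a ratio limit is in the spirit of Kingman and Orey (1964). Section 5 uses the power transformation of Zariphopoulou (2001), and the change of measure with which Guasoni et al. (2014) prove turnpike theorems for utility maximizers.

Section 2 describes the model and proves the comparison lemma. Section 3 treats the case of no interest and no consumption. Section 4 bounds the cost of revising the goal, and Section 5 identifies limiting strategies in one-factor models. Section 6 compares our results with those of Bayraktar and Young (2016), and Section 7 summarizes.

## 2. Statement of the problem and comparison lemma

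Throughout, $\Phi$ is the standard normal distribution function, and $N$ is a standard normal random variable.

### 2.1 Financial market and probability of reaching the goal

The *environment* is a filtered probability space $(\Omega^0,\mathcal G,\mathbb G,\mathbf P^0)$. It carries a multidimensional Brownian motion $B$ and progressive processes $r\ge0$, $c\ge0$, $\alpha$, $\sigma$, and $\nu$. It also carries a stopping time $\tau_d\in(0,\infty)$, the time of death. We take the product of this space with Wiener space, which carries an $n$-dimensional Brownian motion $Z$ independent of $\mathcal G$.

The interest rate is $r$, and the consumption rate is $c$. The cumulative excess returns of $n$ risky assets follow
$$dR_t=\alpha_t\,dt+\sigma_t\,dB_t+\nu_t\,dZ_t .$$
We assume that $\Sigma=\sigma\sigma^\top+\nu\nu^\top$ is positive definite, and that $r$, $c$, $\operatorname{tr}\Sigma$, and $\alpha^\top\Sigma^{-1}\alpha$ have locally integrable paths.

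The investor observes $R$ and a subfiltration $\mathbb O\subseteq\mathbb G$ for which $r$, $c$, and $\Sigma$ are progressive. Together with the null sets, these generate her filtration $\mathbb F$. She need not observe $\alpha$. A strategy $\Pi$ is an $\mathbb F$-progressive process $\pi$ of dollar amounts, with $\pi^\top\Sigma\pi$ locally integrable. Wealth follows
$$dW_t=(r_tW_t-c_t)\,dt+\pi_t\cdot dR_t,\qquad W_0=w>0,$$
and is absorbed at $0$. We fix $w$ and define
$$\phi(b)=\sup_\Pi\mathbf P(W_{\tau_d}\ge b).$$
A strategy is *$\eta$-optimal* for $b$ if its probability is at least $(1-\eta)\phi(b)$.

We impose (A1) and (A2) throughout, and (A3) from Section 4 on.

**(A1)** For some $\rho\in(0,1]$, we have $\nu\nu^\top\ge\rho^2\Sigma$.

**(A2)** For some $K\ge0$, we have $c\le Kr$.

**(A3)** There are $p>1$ and $K_1\ge0$ such that, for every $\mathbb F$-stopping time $\tau$ and every $t>0$,
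$$\mathbf P\Big(\tau<\tau_d,\ \int_\tau^{\tau_d}r_u\,du>t\Big)\le K_1e^{-pt}\,\mathbf P(\tau<\tau_d).$$

**Remark 2.1.** Assumption (A1) permits stochastic or rough volatility, hidden drifts, and imperfect correlation between returns and factors. It excludes local volatility models. By (A2), a riskless reserve of $K$ funds consumption forever. Assumption (A3) holds if $r\le\bar r$ and $\tau_d$ is independent of $\mathbb F$, with hazard rate at least $p\bar r$ beyond some age. Gompertz mortality is an example. □

Let $\tau_a=\inf\{t:W_t\ge a\}$. For $w\le a\le b$, let $\phi_{\Pi,a}(b)$ be the supremum of the probability of reaching $b$ strictly before death, over strategies that agree with $\Pi$ until $\tau_a$. This quantity is non-increasing in $a$ and in $b$. If $\Pi$ was chosen for the goal $b$, then $\phi_{\Pi,a}(b')/\phi(b')$ measures the effect of switching to $b'$ at wealth $a$.

### 2.2 Comparison lemma

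We begin with the familiar fact that high leverage imitates a fair gamble.

**Lemma 2.1.** *If $w\le a\le b_1\le b_2$, then $\phi_{\Pi,a}(b_2)\ge(b_1/b_2)\,\phi_{\Pi,a}(b_1)$. For $b>\max(w,K)$,*
$$\phi(b)=\sup_\Pi\mathbf P(\tau_b<\tau_d)\ge w/b .$$
*On this range, $F(x)=\log\phi(e^x)$ is non-increasing and $1$-Lipschitz.*

*Proof.* Given a strategy, modify it after $\tau=\tau_{b_1}$ by holding $j/\sqrt{\Sigma^{11}}$ dollars in the first asset. Wealth at time $\tau+t/j^2$ equals $b_1$, plus a standard Brownian motion in $t$ that is independent of $\{\tau<\tau_d\}$, plus an error. For $t\le T$, and until wealth leaves $(0,b_2)$, the error is bounded by
$$\int_\tau^{\tau+T/j^2}(b_2r+c)\,du+\Big(T\int_\tau^{\tau+T/j^2}\alpha^\top\Sigma^{-1}\alpha\,du\Big)^{1/2}.$$
This bound tends to $0$ as $j\to\infty$. Brownian motion started at $b_1$ hits $b_2$ before $0$ with probability $b_1/b_2$. Letting $j\to\infty$ and then $T\to\infty$ proves the first claim.

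An investor who reaches $b\ge K$ stays at or above $b$ by holding only the riskless asset. Conversely, $W_{\tau_d}\ge b$ implies $\tau_{b_1}<\tau_d$ for every $b_1\in(w,b)$. Apply the first claim with $a=w$, and let $b_1\uparrow b$, to obtain the formula for $\phi$. The other assertions also follow from the first claim. □

The next lemma converts a strategy for one goal into strategies for a range of goals.

**Lemma 2.2.** *Let $w\le a<b$, with $a>K$. Put $\ell=\log(b/a)$, choose $L\in(0,\ell]$, and let $k=\Phi^{-1}(e^{-L})$. For a strategy $\Pi$, define*
$$S=\Big\{\tau_b\le\tau_d,\ \int_{\tau_a}^{\tau_b}r\,dt\le\ell-L\Big\}.$$
*There is a Borel function $f:\mathbf R\to[0,1]$ with $\mathbf Ef(N)\ge\mathbf P(S)$ such that, for all real $z$,*
$$\phi_{\Pi,a}(b_z)\ge\Big(1-\frac Ka\Big)\,\mathbf Ef\Big(N+\frac z\rho\Big),\qquad b_z=\frac{b\,\Phi(k)}{\Phi(k+z)}.\tag{2.1}$$

*Proof.* Note that $b_z>be^{-L}\ge a$. Fix $\iota\in(0,L)$.

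*Step 1: Reduction to an elementary strategy.* For a process $u$ of portfolio proportions that vanishes on $[0,\tau_a]$, put
$$V=\int u^\top\Sigma u\,dt,\qquad X=\int u\cdot dR-\tfrac12V .$$
Let $S_u$ be the event that, for some $t\in(\tau_a,\tau_d)$,
$$X_t>L-\iota\quad\text{and}\quad X_t+\int_{\tau_a}^tr\,ds>\ell-\iota.\tag{2.2}$$

First take $u=\pi/W$ after $\tau_a$, and switch it off at time $j$ or when $W$ next leaves $(1/j,b)$, whichever comes first. While $u$ is on, $\log(W_t/a)\le X_t+\int_{\tau_a}^tr\,ds$, because $c\ge0$. Thus, on $S$ and for $j$ large, (2.2) holds just before $\tau_b$.

Next approximate $u$ by processes $u'=\sum_iU_i\mathbf 1_{(t_i,t_{i+1}]}$. Here the sum is finite, and $U_i$ is bounded, $\mathcal F_{t_i}$-measurable, and zero on $\{\tau_a>t_i\}$. As in the construction of the Itô integral, we can make $\int(u-u')^\top\Sigma(u-u')\,dt$ tend to $0$ in probability. The corresponding processes $X$ then converge uniformly in probability. The inequalities in (2.2) are strict, so we may fix an elementary $u$ with
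$$\mathbf P(S_u)\ge\mathbf P(S)-\iota .$$
We represent each $U_i$ as a measurable function of the observations up to $t_i$. Then $X$ is defined path by path.

*Step 2: Modified returns.* For $x<L$, let $\Theta(x)=\Phi^{-1}(e^{x-L})$ and $g=\Theta'=\Phi(\Theta)/\Phi'(\Theta)$. Then $g'=g+\Theta g^2$. Since $g\le1/|\Theta|$ when $\Theta<0$, both $g$ and $g'$ are bounded on $(-\infty,L-\iota]$.

Let $\varrho=\inf\{t:X_t\ge L-\iota\}$. Put $v=g(X)u$ until $\varrho$, and $v=0$ afterward. Let $I=\int v^\top\Sigma v\,dt$. By Itô's formula, $H=\Theta(X)$ satisfies, until $\varrho$,
$$dH=v\cdot dR+\tfrac12H\,dI,\qquad H_0=k.$$
Define
$$\tilde R=R-z\int e^{-I/2}\,\Sigma v\,dt,\qquad\tilde H=H+ze^{-I/2}.$$
Until $\varrho$, we have $d\tilde H=v\cdot d\tilde R+\frac12\tilde H\,dI$, and hence
$$d\Phi(\tilde H)=\Phi'(\tilde H)\,v\cdot d\tilde R.\tag{2.3}$$

The path $R$ can be recovered from $\tilde R$ and $\mathbb O$ without anticipation. Indeed, if $R$ is known up to $t_i$, then so is $U_i$. On $[t_i,t_{i+1}]$ and until $\varrho$, we have $dV=U_i^\top\Sigma U_i\,dt$ and
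$$dX=U_i\cdot d\tilde R+\big(ze^{-I/2}g(X)-\tfrac12\big)\,dV,\qquad dI=g(X)^2\,dV.$$
This is an ordinary integral equation with bounded Lipschitz coefficients. For every continuous input, it determines $(X,I)$, and therefore $R$.

*Step 3: The new strategy.* Consider an investor who faces the returns $\tilde R$. By Step 2, she can compute all the processes above. She follows $\Pi$ until her wealth equals $a$. Because $\tilde R=R$ on $[0,\tau_a]$, this happens at time $\tau_a$. She then places $K$ in the riskless asset to fund consumption. She invests the remaining $a-K$ with proportions $\Phi'(\tilde H)v/\Phi(\tilde H)$ until $\varrho$, and with proportions $u$ afterward.

By (2.3), the value of this second account at time $\varrho$, discounted to $\tau_a$, is
$$\frac{(a-K)\,\Phi(\tilde H_\varrho)}{\Phi(k+z)}\ge\frac{(a-K)\,\gamma_\iota}{\Phi(k+z)},\qquad\gamma_\iota=\Phi\big(\Phi^{-1}(e^{-\iota})-|z|\big).$$
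After $\varrho$, we have $d\tilde R=dR$, so the discounted value is multiplied by $e^{X_t-(L-\iota)}$. At a time satisfying (2.2), her wealth is therefore at least $(1-K/a)\gamma_\iota b_z$.

*Step 4: Change of measure.* Let
$$M=\int_0^\infty e^{-I/2}\,(\nu^{-1}\Sigma v)\cdot dZ,$$
and let $Q$ be the total quadratic variation of this integral. By (A1),
$$Q\le\rho^{-2}\int e^{-I}dI\le\rho^{-2}.$$
Define $d\tilde{\mathbf P}=e^{zM-z^2Q/2}\,d\mathbf P$, and apply Girsanov's theorem in the filtration of $Z$ initially enlarged by $\mathcal G$. Under $\tilde{\mathbf P}$, the environment keeps its law, and
$$\tilde Z=Z-z\int e^{-I/2}\nu^{-1}\Sigma v\,dt$$
is a Brownian motion independent of it. Also, $d\tilde R=\alpha\,dt+\sigma\,dB+\nu\,d\tilde Z$. Thus, the environment and $\tilde R$ have the same joint law under $\tilde{\mathbf P}$ as the environment and $R$ have under $\mathbf P$.

Use the rule of Step 3 in the actual market, and then apply Lemma 2.1. We obtain
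$$\phi_{\Pi,a}(b_z)\ge(1-K/a)\,\gamma_\iota\,\tilde{\mathbf P}(S_u).\tag{2.4}$$

None of $S_u$, $M$, and $Q$ depends on $z$. Adjoin an independent standard normal variable $N'$, and set $N=\rho M+\sqrt{1-\rho^2Q}\,N'$. Integrating $e^{tN-t^2/2}$ over $N'$ gives $e^{t\rho M-t^2\rho^2Q/2}$, which has mean $1$ for every $t$. Hence, $N$ is standard normal. With $f_\iota(N)=\mathbf P(S_u\mid N)$ and $t=z/\rho$,
$$\tilde{\mathbf P}(S_u)=\mathbf E\big[f_\iota(N)\,e^{tN-t^2/2}\big]=\mathbf Ef_\iota(N+z/\rho).$$
Let $\iota\downarrow0$ along a sequence for which $f_\iota$ converges weak* in $L^\infty(\mathbf R)$ to some $f$. Because $\gamma_\iota\to1$, inequality (2.4) gives (2.1). □

## 3. The case for which $r=c=0$

This case also covers an investor who does not consume and whose goal grows at the riskless rate. Write the funded ratio as $w/b=\Phi(k)$, and let $\Psi(k)$ be the maximum probability of reaching the goal.

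**Theorem 3.1.** *Suppose (A1) holds and $r=c=0$. Then $\Psi$ is the upper envelope of a family of functions $k\mapsto\mathbf Ef(k+\rho N)$ with $0\le f\le1$. In particular, for all real $k$ and $z$,*
$$\Psi(k+z)\ge\Phi\big(\Phi^{-1}(\Psi(k))-|z|/\rho\big),\tag{3.1}$$
*and*
$$\Psi(k+z)\,\Psi(k-z)\ge e^{-z^2/\rho^2}\,\Psi(k)^2.\tag{3.2}$$

*Proof.* Apply Lemma 2.2 to an $\eta$-optimal strategy, with $K=0$, $a=w$, and $L=\ell$. We obtain $\Psi(k+z)\ge\mathbf Ef(N+z/\rho)$ for all $z$, and $\mathbf Ef(N)\ge(1-\eta)\Psi(k)$. After an affine change in the argument of $f$, this is the envelope property.

The Neyman–Pearson lemma gives
$$\mathbf Ef(N+t)\ge\Phi\big(\Phi^{-1}(\mathbf Ef(N))-|t|\big),$$
and the Cauchy–Schwarz inequality gives
$$\mathbf Ef(N+t)\,\mathbf Ef(N-t)\ge e^{-t^2}\,(\mathbf Ef(N))^2.$$
Take $t=z/\rho$, and let $\eta\downarrow0$. □

**Remark 3.1.** Both inequalities are sharp for $\rho=1$. With a constant Sharpe ratio $\theta>0$ and $\tau_d=T$, we have $\Psi(k)=\Phi(k+\theta\sqrt T)$; see Kulldorff (1993) and Browne (1999). Then (3.1) is an equality for $z\le0$, and the ratio of the two sides of (3.2) tends to $1$ as $k\to-\infty$. On this scale, no market with $\rho=1$ and no lifetime makes success more sensitive to funding than a Black–Scholes market with a known date of death. □

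**Remark 3.2.** Assumption (A1) cannot simply be removed. Take $\tau_d=1$ and a complete Brownian market whose pricing density is $1/2$ on $\{B_1>0\}$ and $3/2$ elsewhere. By the Neyman–Pearson argument of Föllmer and Leukert (1999), the maximum probability at funded ratio $y$ is $\min(2y,(1+2y)/3)$. Its concave kink contradicts (3.2) for every $\rho>0$. □

## 4. The case for which interest and consumption are allowed

We now assume (A1)–(A3). Define
$$\delta=\frac{p-1}{p+1},\qquad m(L)=e^L\,\Phi'\big(\Phi^{-1}(e^{-L})\big).$$
The usual Gaussian tail estimate gives $m(L)^2\sim2L$ as $L\to\infty$.

### 4.1 Cost of revising the goal

We first show that $F$ is nearly touched from below by a parabola at each point. Moreover, this parabola is achieved without changing the strategy before $\tau_a$.

**Proposition 4.1.** *Let $\max(w,K)<a<b$, $\ell=\log(b/a)$, and $m=m(\delta\ell)$. If $\Pi$ is $\eta$-optimal for $b$, then there is a real number $\beta$ such that, for all $t\ge-\ell$,*
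$$\phi_{\Pi,a}(be^t)\ge\Big(1-\eta-\frac Ka-K_1e^{-\delta\ell}\Big)\,\phi(b)\exp\Big(-\beta t-\frac{t^2}{2\rho^2m^2}\Big).\tag{4.1}$$

*Proof.* We may assume that the first factor on the right is positive. Use Lemma 2.2 with $L=\delta\ell$. Since $p(1-\delta)=1+\delta$, assumption (A3) and Lemma 2.1 give
$$\mathbf P\Big(\tau_a<\tau_d,\ \int_{\tau_a}^{\tau_d}r\,dt>\ell-L\Big)\le K_1e^{-(1+\delta)\ell}\phi(a)\le K_1e^{-\delta\ell}\phi(b).$$
Hence, $\mathbf Ef(N)\ge(1-\eta-K_1e^{-\delta\ell})\phi(b)$.

Take $z=-t/m$. The function $\log\Phi$ is concave and has slope $m$ at $k$, so $b_z\ge be^t$. By Jensen's inequality,
$$\mathbf Ef(N+y)\ge\mathbf Ef(N)\exp\Big(y\,\frac{\mathbf E[Nf(N)]}{\mathbf Ef(N)}-\frac{y^2}2\Big).$$
Substituting $y=z/\rho$ and using (2.1) proves (4.1). □

The following theorem is our main result.

**Theorem 4.2.** *Assume (A1)–(A3). Fix $s>0$, $\ell\ge2s$, and $b_0>e^{s+\ell}\max(w,K)$ such that*
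$$\varepsilon:=Ke^{s+\ell}/b_0+K_1e^{-\delta\ell}\le1/8.$$
*With $m=m(\delta\ell)$, define, for $b\ge b_0$,*
$$D(b)=\log\frac{\phi(e^sb)\,\phi(e^{-s}b)}{\phi(b)^2}+\frac{s^2}{\rho^2m^2}+4\varepsilon.$$
*Then $D\ge0$, and the following statements hold.*

*(i) Let $\Pi$ be $\eta$-optimal for $b\ge b_0$, with $\eta\le1/8$, and let $a=be^{-\ell}$. For every $b'\in[e^{-s}b,e^sb]$,*
$$\phi_{\Pi,a}(b')\ge e^{-D(b)-3\eta}\,\phi(b').$$

*(ii) For every $b_1>b_0$,*
$$\frac1{\log(b_1/b_0)}\int_{b_0}^{b_1}D(b)\,\frac{db}b\le\frac{s^2}{\log(b_1/b_0)}+\frac{s^2}{\rho^2m^2}+4\varepsilon.$$

*Proof.* Put $x=\log b$, $\gamma=1/(2\rho^2m^2)$, and $e_\eta=-\log(1-\eta-\varepsilon)\le\frac43(\eta+\varepsilon)$. With $\beta$ from Proposition 4.1, define
$$G(t)=F(x+t)-F(x)+\beta t+\gamma t^2+e_\eta .$$
For $|t|\le s$, inequality (4.1) gives
$$0\le\log\frac{\phi(be^t)}{\phi_{\Pi,a}(be^t)}\le G(t).\tag{4.2}$$

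Write $t=\mu s-(1-\mu)s$, with $\mu\in[0,1]$. Apply Proposition 4.1 at the goal $be^t$, with the same $\ell$ and with displacements $s-t$ and $-s-t$. Average the logarithms with weights $\mu$ and $1-\mu$. The linear terms cancel. Letting the optimality gap at $be^t$ tend to $0$, we get
$$F(x+t)\le\mu F(x+s)+(1-\mu)F(x-s)+\gamma(s^2-t^2)+e_0 .$$
Equivalently, $G(t)\le\mu G(s)+(1-\mu)G(-s)+e_0$. Both $G(s)$ and $G(-s)$ are non-negative by (4.2), so
$$G(t)\le G(s)+G(-s)+e_0\le D(b)+3\eta.$$
This proves (i). Letting $\eta\downarrow0$ shows that $D\ge0$.

For (ii), let $x_i=\log b_i$ and $J(y)=F(y)-F(y-s)$. By Lemma 2.1, $-s\le J\le0$. Therefore,
$$\int_{x_0}^{x_1}\big(F(x+s)-2F(x)+F(x-s)\big)\,dx=\int_{x_1}^{x_1+s}J\,dy-\int_{x_0}^{x_0+s}J\,dy\le s^2.\qquad\square$$

**Corollary 4.3.** *Assume (A1)–(A3), and fix $\zeta\in(0,1)$. There are constants $C$ and $x_0$, depending only on $\zeta,w,\rho,K,K_1$, and $p$, with the following property. Let $x\ge x_0$ and $1\le s\le\sqrt x$. For all $\log b\in[x,2x]$ outside a set of Lebesgue measure at most $Cs^2$, every strategy that is $\eta$-optimal for $b$, with $\eta\le1/8$, satisfies*
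$$\phi_{\Pi,\,b^{1-\zeta}}(b')\ge e^{-\zeta-3\eta}\,\phi(b')\quad\text{whenever }|\log(b'/b)|\le s.$$

*Proof.* Take $b_0=e^x$, $b_1=e^{2x}$, and $\ell=\zeta x$. Then $\varepsilon$ is exponentially small in $x$, and $m^2\sim2\delta\zeta x$. Part (ii) gives $\int_x^{2x}D(e^y)\,dy=O(s^2)$. Markov's inequality bounds the measure of the set on which $D>\zeta$. Off that set, use part (i) and the fact that $be^{-\ell}\ge b^{1-\zeta}$. □

For fixed $s$, the exceptional set has bounded measure within an interval of length $x$. Its relative size vanishes whenever $s=o(\sqrt x)$. We next show that no estimate that is uniform over markets can extend this range.

**Proposition 4.4.** *Let $r=c=0$ and $w=\tau_d=1$, and let $dR=\theta\,dt+dZ$ with $\theta=\sqrt x/2$. If $x$ is large, then for every $b\in[e^x,e^{2x}]$ there is a goal $b'$, with $0<\log(b'/b)\le3\sqrt x$, such that the optimal strategy $\Pi$ for $b$ satisfies*
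$$\phi_{\Pi,\sqrt b}(b')\le(1-10^{-3})\,\phi(b').$$

*Proof.* Let $\mathbf Q$ be the measure under which $R$ is a Brownian motion. Define $j$ by $1/b=\Phi(-j)$. Put $A=\{R_1>j\}$, $A'=\{R_1>j+1\}$, and $b'=1/\mathbf Q(A')$. For large $x$, we have $1/5\le\theta/j\le1/2$ and $\log(b'/b)=j+O(1)\le3\sqrt x$. By the Neyman–Pearson lemma, optimal wealth for $b$ is $W_t=b\,\mathbf Q(A\mid\mathcal F_t)$, and $\phi(b')=\mathbf P(A')$.

As $j\to\infty$, the process $R_t-jt$ converges in law to a Brownian bridge. The bridge ends at $0$ under $\mathbf Q(\cdot\mid A)$ and at $1$ under $\mathbf Q(\cdot\mid A')$. Under both laws, $\log W_t/\log b\to t$ in probability, uniformly on $[0,1/4]$. Thus, $E=\{\tau_{\sqrt b}>1/4,\ R_{1/4}>j/4\}$ satisfies
$$\mathbf Q(E\mid A')-\mathbf Q(E\mid A)\to\Phi(1/\sqrt3)-\tfrac12>\tfrac15 .$$

Let $S$ be the event that some continuation of $\Pi$ reaches $b'$ by time $1$. Wealth is a $\mathbf Q$-supermartingale, so $\mathbf Q(S)\le\mathbf Q(A')$ and
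$$b'\,\mathbf Q(S\cap E)\le\mathbf E^{\mathbf Q}[W_{1/4};E]=\mathbf Q(E\mid A).$$
It follows that $\mathbf Q(S^c\mid A')\ge1/5$ for large $x$. Let $\xi=d\mathbf P/d\mathbf Q$, and let $\xi_0$ be its value when $R_1=j+1$. Then
$$\mathbf P(A')-\mathbf P(S)\ge\mathbf E^{\mathbf Q}[\xi-\xi_0;\,A'\setminus S].$$

Under $\mathbf Q(\cdot\mid A')$, the variable $j(R_1-j-1)$ converges in law to a standard exponential variable and is stochastically smaller than one. Hence, $\mathbf P(A')\le2\xi_0\mathbf Q(A')$. Also, $\xi>1.02\,\xi_0$ with conditional probability at least $9/10$ for large $x$. The right side of the last display is therefore at least $\xi_0\mathbf Q(A')/500\ge\mathbf P(A')/1000$. □

### 4.2 Power law for the maximum probability

If $\phi$ has a decay rate, even in the logarithmic sense, then large goals are never exceptional for revisions by a bounded factor.

**Theorem 4.5.** *Assume (A1)–(A3), and suppose $\log\phi(b)/\log b\to-q$ as $b\to\infty$. Then, for every real $t$,*
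$$\phi(e^tb)/\phi(b)\to e^{-qt}.\tag{4.3}$$
*Moreover, let $b\to\infty$, with $a\to\infty$, $b/a\to\infty$, and $\eta\to0$. If $\Pi$ is $\eta$-optimal for $b$, then $\phi_{\Pi,a}(b')/\phi(b')\to1$, uniformly for $b'/b$ in compact subsets of $(0,\infty)$.*

*Proof.* Apply Proposition 4.1 with $b=e^x$, $\ell=x/2$, and $\eta=1/x$. Uniformly for $t\ge-x/2$,
$$F(x+t)\ge F(x)-\beta(x)\,t-Ct^2/x-o(1).$$
Take $t=\pm\iota x$, and divide by $x$, to obtain $\limsup|\beta(x)-q|\le C\iota$. Thus, $\beta(x)\to q$. For each fixed $t$, it follows that $\liminf\,(F(x+t)-F(x))\ge-qt$. Replacing $(x,t)$ by $(x+t,-t)$ gives the opposite bound, which proves (4.3).

For the last assertion, use Theorem 4.2 with $b_0=b$. Each term of $D(b)$ tends to $0$. □

**Remark 4.1.** The hypothesis holds with $q=1$ if $r$ and $\alpha^\top\Sigma^{-1}\alpha$ are bounded and $\tau_d$ has all exponential moments, as under Gompertz mortality. Indeed, for $\gamma\in(0,1)$, the process $e^{-C_\gamma t}W_t^\gamma$ is a supermartingale for some constant $C_\gamma$. Hence, for every $\iota>0$,
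$$w/b\le\phi(b)\le\mathbf P(\tau_d>\iota\log b)+b^{\iota C_\gamma}(w/b)^\gamma.\qquad\square$$

## 5. The case for which one factor drives the market

We now identify the strategies themselves, assuming $c=0$. Let $Y$ be an observed diffusion that never leaves an open interval $E$, and let
$$dY=\mu_Y(Y)\,dt+\sigma_Y(Y)\,dB,\qquad dR=\varsigma(Y)\big(\theta(Y)\,dt+\chi\,dB+\rho\,dZ\big).$$
Here $\chi^2+\rho^2=1$, with $\rho>0$. The interest rate is $r(Y)\ge0$, and the hazard rate is $\lambda(Y)$. Thus, death occurs when $\int\lambda(Y)\,dt$ reaches an independent, unobserved, standard exponential variable.

We assume that all coefficients are locally Lipschitz, that $\sigma_Y,\varsigma>0$, that $\inf\lambda>0$, and that $\lambda\ge pr$ for some $p>1$. Then (A1)–(A3) hold.

Describe a strategy by its exposure $v=\varsigma(Y)\pi/W$. Put $X=\log(W/w)$ and $\Gamma_t=\exp(-\int_0^t\lambda(Y)\,ds)$. Ruin corresponds to $X=-\infty$ and $\int v^2\,dt=\infty$. Let $\psi(x,y)$ be the maximum probability when $\log(b/w)=x$ and $Y_0=y$. In particular, $\psi=1$ for $x\le0$.

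### 5.1 Limit of the optimal investment strategy

For $q\in(0,1)$, consider the equation
$$\tfrac12\sigma_Y^2h''+\mu_Yh'+(qr-\lambda)h+\frac q{2(1-q)}\Big(\theta+\chi\sigma_Y\frac{h'}h\Big)^2h=0.\tag{5.1}$$
For a positive solution $h$, let
$$v_h=\frac1{1-q}\Big(\theta+\chi\sigma_Y\frac{h'}h\Big).$$
This is the exposure of an investor whose value function is $W^qh(Y)$. Her relative risk aversion is $1-q$.

**Theorem 5.1.** *In this model, suppose $x^{-1}\log\psi(x,y_0)\to-q$ for some $y_0\in E$ and $q\in(0,1)$. Every sequence $x_j\to\infty$ has a subsequence along which*
$$\psi(x_j,y)/\psi(x_j,y_0)\to h(y),\qquad y\in E,$$
*in which $h$ is a positive $\mathcal C^2$ solution of (5.1). Along this subsequence, let $v^j$ be $\eta_j$-optimal from $y_0$, with $\eta_j\to0$. Then, for every $t>0$,*
$$\int_0^t\big(v^j_s-v_h(Y_s)\big)^2\,ds\to0\quad\text{in probability}.$$

*Proof.* *Step 1: Power utility on an interval.* Put $\omega=q/(1-q)$ and $d=1+\omega\chi^2$. The substitution $f=h^d$ turns (5.1) into the linear equation
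$$\tfrac12\sigma_Y^2f''+(\mu_Y+\omega\chi\sigma_Y\theta)f'+d\,\big(qr-\lambda+\tfrac12\omega\theta^2\big)f=0.\tag{5.2}$$

Suppose $h$ is a positive solution on a compact interval $J\ni y$, and let $T<\infty$ be the time at which $Y$ exits $J$. By Itô's formula, $\Gamma e^{qX}h(Y)$ has relative drift $-\frac12q(1-q)(v-v_h)^2$ until $T$, so it is a supermartingale.

Solutions of (5.2) depend continuously on $q$. Thus, there is also a positive solution on $J$ for some exponent $q'\in(q,1)$. The corresponding supermartingale gives
$$\mathbf E^y\big[\Gamma_\tau e^{q'X_\tau}\big]\le C\quad\text{for all strategies and all stopping times }\tau\le T.\tag{5.3}$$
This bound makes $\Gamma e^{qX}h(Y)$, stopped at $T$, uniformly integrable. Hence,
$$\sup_v\mathbf E^y\big[\Gamma_Te^{qX_T}h(Y_T)\big]=h(y),\tag{5.4}$$
and $v_h$ attains the supremum.

*Step 2: Reduction to power utility.* By holding the riskless asset until $Y$ hits $z$, we get $\psi(x,y)\ge C(y,z)\psi(x,z)$, with $C(y,z)>0$. Thus, ratios between states are bounded uniformly in $x$, and (4.3) holds from every state.

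Let $T<\infty$ be the exit time from any interval for which (5.3) holds, and let $z$ be a value of $Y_T$. Choose $q''\in(q,q')$. The function $\log\psi(\cdot,z)$ is non-increasing and $1$-Lipschitz, and its unit increments tend to $-q$. Therefore, $\psi(x-t,z)\le C(1+e^{q''t})\psi(x,z)$ for all $x$ and $t$. Together with (4.3), this gives
$$\sup_{t}\frac{\big|\psi(x-t,z)/\psi(x,z)-e^{qt}\big|}{1+e^{q't}}\to0\quad\text{as }x\to\infty.$$

By (5.3), the probability of reaching the goal before $T\wedge\tau_d$ is at most $Ce^{-q'x}=o(\psi(x,y))$. Up to this error, conditioning at $T$ bounds any strategy's success probability by $\mathbf E^y[\Gamma_T\psi(x-X_T,Y_T)]$. Conversely, that expectation is at most $\psi(x,y)$, because the investor can continue nearly optimally after $T$. Countably many continuations suffice, since $Y_T$ takes at most two values and $\log\psi$ is Lipschitz in $x$. We conclude that
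$$\psi(x,y)=\sup_v\mathbf E^y\big[\Gamma_Te^{qX_T}\psi(x,Y_T)\big]+o(\psi(x,y)).\tag{5.5}$$
Moreover, strategies that are $o(1)$-optimal attain this supremum up to $o(\psi(x,y))$.

*Step 3: Convergence of the ratios.* Choose a subsequence along which the ratios converge at every rational point of $E$. The limits are positive. Every point of $E$ lies inside an interval with rational endpoints that is short enough for (5.2) to have a positive solution with any given positive boundary values. By (5.4) and (5.5), the ratios converge on that interval to the corresponding solution of (5.1). Thus, the limit $h$ exists and solves (5.1) on $E$.

*Step 4: Convergence of the strategies.* Take any compact interval $J$ with $y_0$ in its interior. Let $X^h$ correspond to $v_h$, and define $d\hat{\mathbf P}=\Gamma_Te^{qX^h_T}h(Y_T)\,d\mathbf P$. Under $\hat{\mathbf P}$, the Brownian motion $\chi B+\rho Z$ acquires the drift $v_h-\theta$ until $T$. Hence, $e^{X^j-X^h}=\mathcal E(M^j)$, the stochastic exponential of a $\hat{\mathbf P}$-local martingale with $\langle M^j\rangle=\int(v^j-v_h)^2\,ds$.

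Step 2 gives $\hat{\mathbf E}\,\mathcal E(M^j)_T^q\to1$. On the other hand,
$$\mathcal E(M^j)^q=\mathcal E(q'M^j)^{q/q'}\exp\big(-\tfrac12q(1-q')\langle M^j\rangle\big).$$
Since $\hat{\mathbf E}\,\mathcal E(q'M^j)_T\le1$, Hölder's inequality forces $\langle M^j\rangle_T\to0$ in $\hat{\mathbf P}$-probability. The same holds under the equivalent measure $\mathbf P$. Finally, let $J$ increase to $E$. □

### 5.2 Heston's model

Theorem 5.1 requires no ergodicity under $\hat{\mathbf P}$. We use this freedom to exhibit a threshold in the hazard rate. Let
$$\mu_Y=\kappa(\bar y-y),\qquad\sigma_Y=\xi\sqrt y,\qquad\varsigma=\sqrt y,\qquad\theta=\vartheta\sqrt y,$$
in which the constants are positive and $2\kappa\bar y\ge\xi^2$. Let $\lambda>r\ge0$ be constant. Define
$$q_c=\min\Big(1,\ \frac{\kappa^2}{\kappa^2+2\kappa\chi\xi\vartheta+\xi^2\vartheta^2}\Big).$$
With $\omega=q/(1-q)$, the quadratic equation
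$$\tfrac12\xi^2A^2-\kappa A+\tfrac12\omega(\vartheta+\chi\xi A)^2=0$$
has discriminant $\Delta=\kappa^2-\omega\xi\vartheta(2\kappa\chi+\xi\vartheta)$. This is positive for $q<q_c$, and it vanishes at $q_c$ if $q_c<1$.

Let $A(q)>0$ be the smaller root. At this root, $\vartheta+\chi\xi A\ne0$. Otherwise, we would have $A=2\kappa/\xi^2$, and the quadratic would have positive slope there. It follows that $\Lambda(q)=qr+\kappa\bar yA(q)$ increases strictly from $0$. Put $\lambda_c=\lim_{q\uparrow q_c}\Lambda(q)$.

**Corollary 5.2.** *In each of the following cases, the conclusions of Theorem 5.1 hold without passing to a subsequence, with $h$ given up to a constant factor.*

*(i) If $\lambda<\lambda_c$, then $q=\Lambda^{-1}(\lambda)$ and $h(y)=e^{A(q)y}$.*

*(ii) If $q_c<1$ and $\lambda\ge\lambda_c$, then $q=q_c$ and $h(y)=e^{A(q_c)y}G(y)^{1/d}$. Here $d=1+\omega\chi^2$, and, with $(\cdot)_i$ denoting the rising factorial,*
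$$G(y)=\sum_{i\ge0}\frac{\big(2d(\lambda-\lambda_c)\,y/\xi^2\big)^i}{i!\,(2\kappa\bar y/\xi^2)_i}.$$

*Proof.* We first verify the decay rate. The function $e^{A(q)y}\ge1$ solves (5.1) with $\Lambda(q)\le\lambda$ in place of $\lambda$. The supermartingale property therefore gives $\psi(x,y)\le e^{A(q)y-qx}$.

For a lower bound, take $\gamma\in(0,q)$, evaluate $A$, $\Delta$, and $\Lambda$ at $\gamma$, and use the exposure associated with $\gamma$ and $e^{Ay}$. Change measure by the local martingale $\exp(-\Lambda t+\gamma X_t+A(Y_t-y))$. The new drift of $Y$ is $\kappa\bar y-\sqrt\Delta\,Y$, so $Y$ stays in $(0,\infty)$ and the local martingale is a martingale. The new drift of $X$ is $r+v^2/2$. By the ergodic theorem, in probability under the new measure, $Y_t/t\to0$ and
$$\frac{X_t}t\to g(\gamma):=r+\frac{\kappa\bar y\,(\vartheta+\chi\xi A)^2}{2(1-\gamma)^2\sqrt\Delta}.$$
Use $\psi(x,y)\ge e^{-\lambda t}\,\mathbf P(X_t\ge x)$ with $t=(1+\iota)x/g(\gamma)$, and let $\iota\downarrow0$. We obtain
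$$\liminf_{x\to\infty}\frac{\log\psi(x,y)}x\ge-\gamma-\frac{\lambda-\Lambda(\gamma)}{g(\gamma)}.$$
As $\gamma\uparrow q$, the numerator of the last fraction tends to $0$ in case (i), and its denominator tends to $\infty$ in case (ii). Thus, the decay rate is $q$.

It remains to identify a subsequential limit $h$. Fix $q'\in(q,1)$. Because $\lambda>r$, we can choose $z>0$ with $q'r+q'\vartheta^2z/(2(1-q'))\le\lambda$. Then $\Gamma e^{q'X}$ is a supermartingale while $Y\le z$, so (5.3) holds on $(0,z]$ with $C=1$. By (5.5) and Jensen's inequality, $h\le h(z)$ on $(0,z]$.

By (5.2), the function $G=h^de^{-dA(q)y}$ solves
$$\tfrac12\xi^2y\,G''+(\kappa\bar y-\sqrt\Delta\,y)\,G'=d\,(\lambda-\Lambda(q))\,G.$$
The origin is a regular singular point, with exponents $0$ and $1-2\kappa\bar y/\xi^2\le0$. Hence, every solution that is bounded near $0$ is a multiple of the power series solution. That solution is constant in case (i) and is the stated series in case (ii). □

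**Remark 5.1.** A higher hazard rate lowers the limiting risk aversion $1-q$, but, when $q_c<1$, only until the hazard rate equals $\lambda_c$. Beyond that point, the risk aversion is $1-q_c$, which depends on the market alone. □

## 6. Relationship with work of Bayraktar and Young (2016)

The model of Bayraktar and Young (2016) satisfies (A1) with $\rho=1$ and (A2) with $K=c/r$. It satisfies (A3) when $\lambda>r$. By their Proposition 4.4, the loss that we estimate is exactly zero in their model. Our estimates do not recover that equality, and they do not address goals below $c/r$. They show that, for most large goals, the phenomenon needs neither constant coefficients nor a memoryless lifetime.

For $c=0$, their maximum probability is $(w/b)^q$, and they observe that the optimal strategy is that of an investor with power utility. Theorem 4.5 extends the first fact in asymptotic form, and Theorem 5.1 extends the second. With constant coefficients and constant $h$, equation (5.1) reduces to $\lambda=qr+q\theta^2/(2(1-q))$. Its root in $(0,1)$ is their (3.3), and $v_h$ gives their (3.4).

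The exponent also ties the goal to the bequest utility of Merton (1969). If $\log\phi(b)/\log b\to-q$, then $\sup_\Pi\mathbf E[W_{\tau_d}^\gamma]$ is finite for $0<\gamma<q$, by integrating the tail. It is infinite for $\gamma>q$, because it is at least $b^\gamma\phi(b)$. Thus, a large goal selects the exponent at which the power-utility problem ceases to have a finite value.

## 7. Summary and future work

We have obtained the following results.

- Under (A1)–(A3), for most large goals, a late revision by a factor $\exp(o(\sqrt{\log b}))$ causes an arbitrarily small relative loss. This range is the best possible uniformly over markets.
- Under (A1), with $r=c=0$, the maximum probability satisfies two Gaussian inequalities for every lifetime. They are sharp for $\rho=1$.
- Under (A1)–(A3), a logarithmic decay rate implies the ratio limit (4.3), and removes the exceptional goals for bounded revisions.
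- In the one-factor model of Section 5, with $c=0$ and decay rate $q\in(0,1)$, every sequence of nearly optimal strategies has a subsequence that converges to a power-utility strategy. In Heston's model with $q_c<1$, the exponent is constant above a threshold hazard rate.

We have not treated jumps in prices. It also remains to extend the convergence of strategies in Section 5 to several factors and to positive consumption.
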